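\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathbb{S}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cB}{\mathscr{B}}

\title{A Short Proof of Lipschitz Stability and Hadamard Directional
Differentiability for Obstacle-Type Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christof and Wachsmuth studied order-preserving fixed-point equations that describe obstacle-type quasi-variational inequalities. Under superhomogeneity and concavity conditions, they showed that the extremal solutions are locally Lipschitz in the parameter, that the maximal one is Hadamard directionally differentiable, and that its derivative is the smallest generalized solution of a linearized equation. We give a short, self-contained proof of these statements in their full generality. Lipschitz stability, concavity, and uniqueness are three instances of one comparison lemma. The derivative is characterized by computing the supremum of a monotone double sequence in three ways. The argument also shows that the minimal solution is concave and Hadamard directionally differentiable and that, under the semicontinuity condition of the original theorem, the linearized equation has only one solution.
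\end{abstract}

\section{Introduction and overview of results}

This note deals with the dependence on the parameter $u$ of the solutions of
\begin{equation}\label{eq:F}\tag{F}
y\in L^2(X),\qquad y=\Psi(y,u),
\end{equation}
where $\Psi$ is nonnegative, order bounded, and nondecreasing in $y$. The motivating case is $\Psi(y,u)=S(\Phi(y),u)$, in which $S(p,u)$ solves an elliptic or parabolic obstacle problem with upper obstacle $p$ and source $u$, and $\Phi$ produces an obstacle from the state. Then \eqref{eq:F} is a quasi-variational inequality (QVI). It may have many solutions, but among them there are a smallest one, $m(u)$, and a largest one, $M(u)$.

Directional derivatives for elliptic QVIs were obtained in \cite{AHR19,W20} under smallness conditions on $\Phi$, and the continuity of $m$ and $M$ was proved in \cite{AHR20}. Christof and Wachsmuth \cite{CW} found that order and curvature properties suffice for a sensitivity theory without smallness or compactness. Later results have different hypotheses. The analysis of $m$ and $M$ in \cite{AHRW} requires complete continuity and a local smallness condition, and the abstract theorem in \cite{BC} concerns fixed-point maps that are nonexpansive and Hadamard directionally differentiable. Neither contains the result of \cite{CW}, of which we know no other proof.

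The main result of \cite{CW} has three parts. We prove all of them. Our hypotheses involve only $\Psi$, and we check in each case that they follow from the original ones.
\begin{itemize}
\item \textbf{(Lipschitz continuity)} If $\Psi$ is superhomogeneous and nondecreasing in $u$, then $m$ and $M$ are locally Lipschitz at parameters that are bounded away from zero. (See Theorem~\ref{th:lip}, which contains \cite[Theorem~3.2]{CW}.)
\item \textbf{(Hadamard directional differentiability)} If $\Psi$ is also concave, then $M$ is Hadamard directionally differentiable at these parameters. So is $m$, to which the argument of \cite{CW} does not apply. (See Theorem~\ref{th:had}, which contains \cite[Corollary~4.4]{CW}.)
\item \textbf{(Characterization of derivatives)} If $\Psi$ has bounded values and stays concave slightly beyond the nonnegative cone, then $m=M$, and the derivative is the smallest generalized solution of the linearized equation. Under a semicontinuity condition, generalized and ordinary solutions coincide. (See Proposition~\ref{prop:unique} and Theorem~\ref{th:char}, which contain \cite[Theorem~5.4]{CW}.)
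\end{itemize}

The main simplification is Lemma~\ref{lem:comp}, which follows both extremal solutions through a change of variable $v\mapsto\lambda v+a$. Different choices of $a$ give the Lipschitz estimate, the concavity of $m$ and $M$, and the identity $m=M$. The lemma thus replaces three separate arguments in \cite{CW}. In particular, the uniqueness proof by contradiction with an extremal scaling factor, which goes back to Laetsch \cite{Laetsch}, is no longer needed. A second simplification is that the Lipschitz estimate, kept in pointwise form, dominates all difference quotients, so that every mode of convergence follows at once. Finally, the single identity \eqref{eq:array} replaces four one-sided limit estimates in the characterization of the derivative. We use no fixed-point theorem, and our only tool beyond basic measure theory is dominated convergence.

Several ideas are inherited. From \cite{CW} we take the strategy of combining extremal sub- and supersolutions with scaling and monotone difference quotients, as well as the supersolution comparison behind the minimality of the derivative. Pointwise curvature was used for sensitivity analysis earlier in \cite{BK,C19}. The scaling step is the usual proof of nonexpansiveness in Thompson's metric, cf.\ \cite{AGN,Thompson}. Lemma~\ref{lem:comp} is an affine case of the fusion rule of fixed-point calculus \cite{Backhouse}. Our contribution is the observation that this one rule carries all three arguments.

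\subsection*{Outline of the remaining sections}
Section~\ref{sec:2} fixes the setting, constructs $m$ and $M$, and proves the comparison lemma. Sections~\ref{sec:3}, \ref{sec:4}, and~\ref{sec:5} treat the three parts above in turn. Section~\ref{sec:6}, on which no proof depends, contains an example and consequences for concrete QVIs.

\section{Preliminaries}\label{sec:2}

We first describe the setting and then collect the order arguments that will be needed.

\subsection{Notation and standing assumptions}

Let $(X,\Sigma,\mu)$ and $(Y,\Xi,\eta)$ be measure spaces. Inequalities between functions, including those that define concavity, hold almost everywhere (a.e.). We write $\|\cdot\|_q$ for the $L^q$-norm, $L^q_+$ for the nonnegative cone, and
\[
K_\varepsilon:=\{v\in L^2(X)\mid v\ge-\varepsilon\},\qquad \varepsilon\ge0.
\]
Throughout, $U$ is a nonempty set and $\Psi\colon L^2(X)\times U\to L^2_+(X)$ has the following properties for each $u\in U$:
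\begin{itemize}
\item The map $\Psi(\cdot,u)$ is nondecreasing.
\item There is a $b_u\in L^2(X)$ with $\Psi(v,u)\le b_u$ for all $v\in L^2(X)$.
\end{itemize}
In \cite{CW}, one has a partially ordered set $\bar P$ with largest element $\bar p$, a nondecreasing map $\Phi\colon L^2(X)\to P:=\bar P\setminus\{\bar p\}$, and a map $S\colon\bar P\times U\to L^2_+(X)$ that is nondecreasing in its first argument. This is covered by $\Psi(v,u):=S(\Phi(v),u)$ and $b_u:=S(\bar p,u)$.

Pointwise derivatives are understood in the sense of the following standard fact.

\begin{lemma}[difference quotients of concave curves]\label{lem:curve}
Let $g\colon[0,\tau_0]\to L^2(X)$ be concave. Then $(g(\tau)-g(0))/\tau$ is nondecreasing as $\tau\downarrow0$. There is an a.e.\ unique measurable function $X\to(-\infty,\infty]$ that majorizes these quotients and is their a.e.\ limit along every sequence $0<\tau_n\to0$.
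\end{lemma}

\begin{proof}
The monotonicity restates $g(\sigma)\ge(1-\sigma/\tau)g(0)+(\sigma/\tau)g(\tau)$ for $\sigma<\tau$. Along a sequence, these inequalities hold outside a single null set, so the quotients converge a.e.\ to their supremum. Merging two sequences shows that the limit does not depend on the sequence.
\end{proof}

\subsection{Extremal solutions and their comparison}

We call $v\in L^2(X)$ a \emph{subsolution for $u$} if $v\le\Psi(v,u)$ and a \emph{supersolution for $u$} if $v\ge\Psi(v,u)$. The next result is classical, cf.\ \cite{Tarski} and \cite[Theorem~2.4]{CW}. In $L^2(X)$, it has a direct proof in the manner of Perron's method.

\begin{theorem}[extremal solutions]\label{th:exist}
For every $u\in U$, there are a smallest supersolution $m(u)$ and a largest subsolution $M(u)$. Both solve \eqref{eq:F}. In particular, every solution $y$ satisfies $0\le m(u)\le y\le M(u)$.
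\end{theorem}

\begin{proof}
Zero is a subsolution, and all subsolutions lie below $b_u$. By monotonicity, the pointwise supremum of countably many subsolutions is a subsolution. Taking the supremum of a maximizing sequence, we thus find a nonnegative subsolution $M$ whose $L^2$-norm is largest among all nonnegative subsolutions. For any subsolution $v$, this forces $\max(M,v)=M$, i.e., $v\le M$. Since $\Psi(M,u)$ is a subsolution by monotonicity, we get $\Psi(M,u)=M$. Supersolutions are nonnegative, and $b_u$ is one of them, so the same argument with infima and the smallest norm gives $m(u)$.
\end{proof}

\begin{lemma}[affine comparison]\label{lem:comp}
Let $u,\tilde u\in U$, $\lambda>0$, $a\in L^2(X)$, and $\varepsilon\ge0$ satisfy
\begin{equation}\label{eq:comp}
\lambda\Psi(v,\tilde u)+a\le\Psi(\lambda v+a,u)\qquad\forall v\in K_\varepsilon.
\end{equation}
Then $\lambda M(\tilde u)+a\le M(u)$. If $a\le m(u)+\lambda\varepsilon$, then also $\lambda m(\tilde u)+a\le m(u)$.
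\end{lemma}

\begin{proof}
For $v=M(\tilde u)$, \eqref{eq:comp} says that $\lambda M(\tilde u)+a$ is a subsolution for $u$. For $v=(m(u)-a)/\lambda$, which lies in $K_\varepsilon$ by the condition on $a$, the right-hand side of \eqref{eq:comp} equals $m(u)=\lambda v+a$. Hence $v$ is a supersolution for $\tilde u$. Both claims now follow from Theorem~\ref{th:exist}.
\end{proof}

\section{Lipschitz continuity of the extremal solution maps}\label{sec:3}

Our first use of Lemma~\ref{lem:comp} has $a=0$.

\begin{assumption}[superhomogeneity]\label{ass:lip}
We have $U\subset L^\infty_+(Y)$, and $\lambda\Psi(v,\tilde u)\le\Psi(\lambda v,u)$ for all $v\in L^2_+(X)$, $\lambda\in(0,1]$, and $u,\tilde u\in U$ with $\lambda\tilde u\le u$.
\end{assumption}

In \cite[Assumption~3.1]{CW}, the sets $P$ and $U\subset L^\infty_+(Y)$ are stable under multiplication by $\lambda\in(0,1]$, the map $S$ is also nondecreasing in $u$, and $\lambda S(p,u)\le S(\lambda p,\lambda u)$ and $\lambda\Phi(v)\le\Phi(\lambda v)$ hold for $p\in P$ and $v\ge0$. This implies Assumption~\ref{ass:lip}, since $\lambda S(\Phi(v),\tilde u)\le S(\lambda\Phi(v),\lambda\tilde u)\le S(\Phi(\lambda v),u)$.

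\begin{theorem}[pointwise Lipschitz estimate]\label{th:lip}
Let Assumption~\ref{ass:lip} hold, let $Z\in\{m,M\}$, and let $u\in U$ satisfy $u\ge c$ for a constant $c>0$. Then
\begin{equation}\label{eq:lip}
|Z(\tilde u)-Z(u)|\le\frac1c\,\|\tilde u-u\|_\infty\,Z(u)\qquad\forall\tilde u\in U.
\end{equation}
\end{theorem}

\begin{proof}
With $t:=\|\tilde u-u\|_\infty/c$, we have $(1-t)u\le\tilde u$ and $(1+t)^{-1}\tilde u\le u$. Lemma~\ref{lem:comp} with $a=0$ and $\varepsilon=0$ turns these inequalities into $(1-t)Z(u)\le Z(\tilde u)$ and $(1+t)^{-1}Z(\tilde u)\le Z(u)$, the first conclusion being trivial for $t\ge1$.
\end{proof}

If $\Psi$ takes values in $L^q(X)$, $1\le q\le\infty$, then \eqref{eq:lip} gives
\[
\|Z(\tilde u)-Z(u)\|_q\le\frac1c\,\|Z(u)\|_q\,\|\tilde u-u\|_\infty.
\]
This contains \cite[Theorem~3.2]{CW}, which has the factor $1/\rho$ for $\|\tilde u-u\|_\infty\le c-\rho$ and $0<\rho<c$. If $u_1,u_2\in U$ are within distance $c/2$ of $u$, then $u_1\ge c/2$ and $Z(u_1)\le\frac32Z(u)$. So \eqref{eq:lip}, applied at $u_1$, yields the local Lipschitz estimate
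\begin{equation}\label{eq:loclip}
|Z(u_2)-Z(u_1)|\le\frac3c\,\|u_2-u_1\|_\infty\,Z(u).
\end{equation}

\section{Directional differentiability via concavity}\label{sec:4}

We next take for $a$ a multiple of a subsolution.

\begin{assumption}[concavity]\label{ass:conc}
The set $U$ is a convex subset of a real vector space, and $\Psi$ is concave on $K_\varepsilon\times U$ for some $\varepsilon\ge0$.
\end{assumption}

Since $S$ is nondecreasing in $p$, this holds whenever $P$ and $U$ are convex, $S$ is concave on $P\times U$, and $\Phi$ is concave on $K_\varepsilon$. The case $\varepsilon=0$ is \cite[Assumption~4.1]{CW}.

Let $u=\lambda u_1+(1-\lambda)u_2$ with $u_1,u_2\in U$ and $\lambda\in(0,1)$, and let $w\ge0$ be a subsolution for $u_2$. Concavity and $w\le\Psi(w,u_2)$ give
\begin{equation}\label{eq:conc}
\lambda\Psi(v,u_1)+(1-\lambda)w\le\Psi\bigl(\lambda v+(1-\lambda)w,u\bigr)\qquad\forall v\in K_\varepsilon.
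\end{equation}
This is \eqref{eq:comp} with $\tilde u=u_1$ and $a=(1-\lambda)w$.

\begin{proposition}[concavity of $m$ and $M$]\label{prop:conc}
Under Assumption~\ref{ass:conc}, the maps $m$ and $M$ are concave on $U$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:comp} to \eqref{eq:conc}. The choice $w=M(u_2)$ gives the concavity of $M$. The choice $w=0$ gives $\lambda m(u_1)\le m(u)$ and, by symmetry, $(1-\lambda)m(u_2)\le m(u)$. So the condition on $a$ holds for $w=m(u_2)$, and this choice gives the concavity of $m$.
\end{proof}

Let $Z\in\{m,M\}$, $u\in U$, and $h\in\R^+(U-u)$, so that $u+\tau h\in U$ for all small $\tau>0$. By Proposition~\ref{prop:conc} and Lemma~\ref{lem:curve}, the pointwise derivative exists with values in $(-\infty,\infty]$:
\begin{equation}\label{eq:quot}
\delta_\tau:=\frac{Z(u+\tau h)-Z(u)}{\tau}\;\uparrow\;Z'(u;h)\qquad\text{as }\tau\downarrow0.
\end{equation}

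\begin{theorem}[Hadamard directional differentiability of $m$ and $M$]\label{th:had}
Let Assumptions~\ref{ass:lip} and~\ref{ass:conc} hold, and let $\Psi$ take values in $L^r(X)\cap L^s(X)$, where $1\le r\le2\le s\le\infty$. Let $Z\in\{m,M\}$, let $u\in U$ satisfy $u\ge c$ for a constant $c>0$, and let $h\in\R^+(U-u)$. Then $Z'(u;h)\in L^r(X)\cap L^s(X)$. Whenever $0<\tau_n\to0$, $h_n\to h$ in $L^\infty(Y)$, and $u+\tau_nh_n\in U$, we have
\[
d_n:=\frac{Z(u+\tau_nh_n)-Z(u)}{\tau_n}\to Z'(u;h)
\]
a.e.\ and in $L^q(X)$ for every finite $q\in[r,s]$. If $s=\infty$, then also $\int_X z\,(d_n-Z'(u;h))\,\mathrm{d}\mu\to0$ for all $z\in L^1(X)$.
\end{theorem}

\begin{proof}
For large $n$, \eqref{eq:loclip} and \eqref{eq:lip} give
\[
|d_n-\delta_{\tau_n}|\le\frac3c\,\|h_n-h\|_\infty\,Z(u),\qquad |d_n|\le\frac1c\,\sup_k\|h_k\|_\infty\,Z(u).
\]
By the first bound and \eqref{eq:quot}, $d_n\to Z'(u;h)$ a.e. Since $Z(u)\in L^q(X)$ for all $q\in[r,s]$, the remaining assertions follow from the second bound and dominated convergence.
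\end{proof}

\section{Uniqueness and characterization of directional derivatives}\label{sec:5}

The last use of Lemma~\ref{lem:comp} exploits the room that a positive $\varepsilon$ leaves in the condition on $a$.

\begin{assumption}[concavity beyond the nonnegative cone]\label{ass:char}
Assumptions~\ref{ass:lip} and~\ref{ass:conc} hold, the latter with $\varepsilon>0$, and $\Psi$ takes values in $E:=L^r(X)\cap L^\infty(X)$ for some $r\in[1,2]$.
\end{assumption}

The requirements of \cite[Assumption~5.1]{CW} include that $P$ and $U\subset L^\infty_+(Y)$ are convex with $0\in U$, that $S$ is concave, nondecreasing in $u$, and $L^\infty(X)$-valued on $P\times U$, and that $\Phi$ is concave on $K_\varepsilon$ for some $\varepsilon>0$. They imply Assumption~\ref{ass:char} for every $r\in[1,2]$ with $S(P\times U)\subset L^r(X)$, in particular for $r=2$. Indeed, only superhomogeneity remains to be checked, and for $v\ge0$ and $\lambda\tilde u\le u$ we have
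\begin{equation}\label{eq:check}
\lambda\Psi(v,\tilde u)\le\lambda\Psi(v,\tilde u)+(1-\lambda)\Psi(0,0)\le\Psi(\lambda v,\lambda\tilde u)\le\Psi(\lambda v,u).
\end{equation}

\begin{proposition}[uniqueness]\label{prop:unique}
Under Assumption~\ref{ass:char}, \eqref{eq:F} has exactly one solution $\Sol(u)=m(u)=M(u)\in E$ for every $u\in U$.
\end{proposition}

\begin{proof}
In \eqref{eq:conc}, take $u_1=u_2=u$, $w=M(u)$, and $\lambda\in(0,1)$ with $(1-\lambda)\|M(u)\|_\infty\le\lambda\varepsilon$. Lemma~\ref{lem:comp} gives $\lambda m(u)+(1-\lambda)M(u)\le m(u)$, i.e., $M(u)\le m(u)$.
\end{proof}

In particular, $\Sol$ is Hadamard directionally differentiable in the sense of Theorem~\ref{th:had} with $s=\infty$. To describe its derivative, fix $u\in U$ with $u\ge c>0$, a direction $h$, and $\tau_0>0$ with $u+\tau_0h\in U$. Put $y:=\Sol(u)$ and
\[
F_\tau(\zeta):=\frac{\Psi(y+\tau\zeta,u+\tau h)-y}{\tau},\qquad \zeta\in E,\quad \tau\in(0,\tau_0).
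\]
Since $y=\Psi(y,u)\ge0$, this is the difference quotient of a curve that is concave as long as $\tau\|\zeta\|_\infty\le\varepsilon$. In this range, Lemma~\ref{lem:curve} gives
\begin{equation}\label{eq:lin}
F_\tau(\zeta)\;\uparrow\;F_0(\zeta):=\Psi'((y,u);(\zeta,h))\qquad\text{as }\tau\downarrow0.
\end{equation}

By an \emph{approximation} of $\zeta\in E$, we mean a nondecreasing sequence $\{\zeta_n\}\subset E$ with $\zeta_n\to\zeta$ in $L^q(X)$ for all $q\in[r,\infty)$, together with a nonincreasing null sequence $\{\tau_n\}\subset(0,\tau_0)$. The sets of generalized and ordinary solutions of the linearized equation are
\begin{align*}
\cA&:=\left\{\zeta\in E\;\middle|\;
\begin{aligned}
&\zeta\text{ has an approximation with }F_{\tau_n}(\zeta_n)\le\zeta_n\text{ for all }n\\
&\text{and }F_0(\zeta_n)-\zeta_n\to0\text{ a.e.}
\end{aligned}\right\},\\
\cB&:=\{\zeta\in E\mid \zeta=F_0(\zeta)\}.
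\end{align*}
These are the sets of \cite[Theorem~5.4]{CW}, because $F_\tau(\zeta)\le\zeta$ says precisely that $y+\tau\zeta$ is a supersolution for $u+\tau h$. The semicontinuity condition of that theorem reads as follows.
\begin{itemize}
\item[(C)] If $\{z_n\}$ is nondecreasing, bounded in $E$, and convergent to $z$ in $L^q(X)$ for all $q\in[r,\infty)$, then $\limsup_n\Psi(z_n,\tilde u)\ge\Psi(z,\tilde u)$ a.e.\ for every $\tilde u\in U$.
\end{itemize}

\begin{theorem}[characterization of directional derivatives]\label{th:char}
Under Assumption~\ref{ass:char}, the derivative $\delta:=\Sol'(u;h)$ is the smallest element of $\cA$, and $\cB\subset\cA$. If \textup{(C)} holds, then $\cA=\cB$, so that $\delta$ is the smallest element of $\cB$.
\end{theorem}

\begin{proof}
For any approximation of a $\zeta\in E$, we have $\zeta_1\le\zeta_n\uparrow\zeta$ a.e., so $\{\zeta_n\}$ is bounded in $E$. After dropping finitely many terms, we may assume that $\tau_k\|\zeta_n\|_\infty\le\varepsilon$ for all $k$ and $n$. By \eqref{eq:lin} and the monotonicity of $\Psi$, the double sequence $F_{\tau_k}(\zeta_n)$ is then a.e.\ nondecreasing in both indices. Its diagonal limit and its two iterated limits therefore all equal its supremum:
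\begin{equation}\label{eq:array}
\lim_{n}F_{\tau_n}(\zeta_n)=\lim_{n}F_0(\zeta_n)=\lim_{k}\lim_{n}F_{\tau_k}(\zeta_n)\qquad\text{a.e.}
\end{equation}
Moreover, $y+\tau\delta_\tau=\Sol(u+\tau h)$ is a solution and the smallest supersolution for $u+\tau h$. Thus
\begin{equation}\label{eq:least}
F_\tau(\delta_\tau)=\delta_\tau,\qquad\text{and}\qquad F_\tau(\xi)\le\xi\ \Longrightarrow\ \delta_\tau\le\xi\quad\text{for }\xi\in E.
\end{equation}

By \eqref{eq:quot} and Theorem~\ref{th:had}, any $\tau_n\downarrow0$ and $\zeta_n:=\delta_{\tau_n}$ form an approximation of $\delta$. It satisfies $F_{\tau_n}(\zeta_n)=\zeta_n$, so the first equality in \eqref{eq:array} gives $F_0(\zeta_n)\to\delta$ a.e. Hence $\delta\in\cA$. For any $\zeta\in\cA$ and its approximation, \eqref{eq:least} gives $\delta_{\tau_n}\le\zeta_n$, and so $\delta\le\zeta$.

If $\zeta\in\cB$, then $F_\tau(\zeta)\le F_0(\zeta)=\zeta$ for small $\tau$, so the constant sequence $\zeta_n:=\zeta$ shows that $\zeta\in\cA$. Conversely, let (C) hold and let $\zeta\in\cA$. Monotonicity and (C), applied to $z_n=y+\tau_k\zeta_n$, give $\lim_nF_{\tau_k}(\zeta_n)=F_{\tau_k}(\zeta)$. The second equality in \eqref{eq:array} then reads $\zeta=F_0(\zeta)$.
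\end{proof}

This completes the proof of the result of \cite{CW}. Proposition~\ref{prop:unique} works by continuing the line from $M(u)$ through $m(u)$ to a supersolution. The same idea applies to the linearized equation and sharpens the last assertion of Theorem~\ref{th:char}.

\begin{corollary}[uniqueness for the linearized equation]\label{cor:lin}
Under Assumption~\ref{ass:char} and \textup{(C)}, we have $\cA=\cB=\{\Sol'(u;h)\}$.
\end{corollary}

\begin{proof}
Let $\zeta\in\cB$ and $\xi:=2\delta-\zeta$. For small $\tau$, concavity gives $F_\tau(\xi)+F_\tau(\zeta)\le2F_\tau(\delta)$. Since $\zeta,\delta\in\cB$, the limit of this inequality is $F_0(\xi)\le\xi$. By \eqref{eq:lin} and \eqref{eq:least}, it follows that $\delta\le\xi$, i.e., $\zeta\le\delta$. As $\delta$ is the smallest element of $\cB$, we get $\zeta=\delta$.
\end{proof}

\section{Examples and applications}\label{sec:6}

We close by showing that (C) cannot be omitted and by noting what the additional conclusions mean for QVIs.

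\subsection{An example without semicontinuity}

Let $X=\{0,1,2,\dots\}$ with $\mu(\{n\})=2^{-n}$, let $Y$ be a single point of mass one, and let $U=[0,\infty)$. Define
\[
\Psi(v,u)_0:=\min\Bigl(3,\max\bigl(0,1+\inf_{n\ge1}v_n\bigr)\Bigr),\qquad
\Psi(v,u)_n:=\min\Bigl(u,1+\frac1n\Bigr)\quad\text{for }n\ge1.
\]
This map is bounded, nondecreasing in both arguments, and concave on $K_1\times U$. By \eqref{eq:check}, Assumption~\ref{ass:char} holds. The solution has $\Sol(u)_0=1+\min(u,1)$, and for $u=h=1$ we find
\[
\delta=(0,1,1,\dots),\qquad F_0(\zeta)=\bigl(\inf_{n\ge1}\zeta_n,1,1,\dots\bigr),\qquad \cB=\{(1,1,1,\dots)\}.
\]
The linearized equation is thus uniquely solvable, but its solution is not the derivative.

\subsection{Elliptic and parabolic QVIs}

The hypotheses on $S$ and $\Phi$ are verified in \cite[subsections~6.2 and~6.3]{CW} for an elliptic QVI from impulse control and for a parabolic QVI with boundary controls. For both problems, Proposition~\ref{prop:conc} and Theorem~\ref{th:had} show that the minimal solution map is concave, and Hadamard directionally differentiable at bounded data with a positive lower bound, even when uniqueness is not available. Corollary~\ref{cor:lin} shows that the linearized parabolic equation in \cite[Theorem~6.9(v)]{CW} has no bounded solution other than the derivative.

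\begin{thebibliography}{99}

\bibitem{AGN}
M.~Akian, S.~Gaubert, and R.~Nussbaum, \emph{Uniqueness of the fixed point of nonexpansive semidifferentiable maps}, arXiv:1201.1536.

\bibitem{AHR19}
A.~Alphonse, M.~Hinterm\"uller, and C.~N. Rautenberg, \emph{Directional differentiability for elliptic quasi-variational inequalities of obstacle type}, Calc. Var. PDE, 58 (2019), Art.~39.

\bibitem{AHR20}
A.~Alphonse, M.~Hinterm\"uller, and C.~N. Rautenberg, \emph{Stability of the solution set of quasi-variational inequalities and optimal control}, SIAM J. Control Optim., 58 (2020), pp.~3508--3532.

\bibitem{AHRW}
A.~Alphonse, M.~Hinterm\"uller, C.~N. Rautenberg, and G.~Wachsmuth, \emph{Minimal and maximal solution maps of elliptic QVIs of obstacle type: Lipschitz stability, differentiability and optimal control}, arXiv:2312.13879.

\bibitem{Backhouse}
R.~Backhouse, \emph{Galois connections and fixed point calculus}, tutorial notes, University of Nottingham, 2001.

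\bibitem{BC}
S.~Blomeyer and C.~Christof, \emph{Directional differentiability for the solution map of the bilateral parabolic obstacle problem}, 2026, arXiv:2609.12979.

\bibitem{BK}
M.~Brokate and P.~Krej\v{c}\'{\i}, \emph{Weak differentiability of scalar hysteresis operators}, Discrete Contin. Dyn. Syst., 35 (2015), pp.~2405--2421.

\bibitem{C19}
C.~Christof, \emph{Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities}, SIAM J. Control Optim., 57 (2019), pp.~192--218.

\bibitem{CW}
C.~Christof and G.~Wachsmuth, \emph{Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities}, 2021, arXiv:2105.05895. Statement numbers refer to the arXiv version.

\bibitem{Laetsch}
T.~Laetsch, \emph{A uniqueness theorem for elliptic quasi-variational inequalities}, J. Funct. Anal., 18 (1975), pp.~286--287.

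\bibitem{Tarski}
A.~Tarski, \emph{A lattice-theoretical fixpoint theorem and its applications}, Pacific J. Math., 5 (1955), pp.~285--309.

\bibitem{Thompson}
A.~C. Thompson, \emph{On certain contraction mappings in a partially ordered vector space}, Proc. Amer. Math. Soc., 14 (1963), pp.~438--443.

\bibitem{W20}
G.~Wachsmuth, \emph{Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control}, Calc. Var. PDE, 59 (2020), Art.~82.

\end{thebibliography}

\end{document}
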